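# Inexact Newton methods without invertibility or compactness: an index-zero continuation principle in complex Hilbert spaces and $L^p$, $1<p<4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's criterion $\alpha<3-2\sqrt2$ keeps the Newton homotopy uniformly away from zero on a sphere. We study what follows from such a boundary estimate alone, for analytic operators whose derivative is bounded and has index zero wherever it has closed range and finite-dimensional kernel. In complex Hilbert spaces and in complex $L^p$, $1<p<4$, we prove that a zero exists, without assuming invertibility, compactness or properness. This is false in $L^4$ and in real Hilbert space. The zeros obey a Hölder error bound whose constants, though not effective, are independent of the dimension. Consequently, a higher-order inexact Newton method reaches an approximate zero, in the sense of the residual, in a number of steps independent of the dimension and of the conditioning of the zeros. In Hilbert spaces, if the second derivative is also bounded, a safeguarded inexact Newton method using only first derivatives converges to a zero, with an explicit dimension-free bound on the residuals.

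**Keywords:** Nonlinear equation; Inexact Newton method; Continuation principle; Fredholm operator; Approximate zero

## 1. Introduction

Let $X$ and $Y$ be complex Banach spaces and let $f$ be an analytic (that is, complex Fréchet differentiable) operator from an open subset of $X$ into $Y$. We consider the equation

$$f(x)=0. \tag{1.1}$$

For large problems the Newton equation is solved only approximately, which gives the following method [5].

**Algorithm 1.1.** Starting from $x_0$, for $n=0,1,\dots$:

1. Find $s_n$ with $f'(x_n)s_n=-f(x_n)+r_n$, where $r_n$ obeys a prescribed control.
2. Put $x_{n+1}=x_n+s_n$.

Smale's $\alpha$-theory [26] certifies the convergence of Newton's method from data at $x_0$. Normalize $f$ so that $f'(x_0)=I$, put $\beta=\|f(x_0)\|$, and assume the $\gamma$-condition $\|f''(x)\|\le 2\gamma(1-\gamma\|x-x_0\|)^{-3}$. The sharp criterion is then $\alpha:=\beta\gamma\le3-2\sqrt2$; see Wang [27]. Shen and Li [24] carried this theory, including the notion of an approximate zero, over to Algorithm 1.1 with the control

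$$\|r_n\|\le\eta\|f(x_n)\|^2. \tag{1.2}$$

Relative controls were treated by Guo [13] and by Ferreira and Svaiter [10]. All these criteria confine the iterates to a ball on which $f'$ is invertible.

Beyond that ball, less is known. The global theory of Eisenstat and Walker [8] needs a limit point at which $f'$ is invertible. The point estimates for multiple zeros in [2,11,12] and the global methods of [1,15,16] are finite-dimensional. In infinite dimension even the existence of a zero is in question. Degree theory needs compactness or properness [4,9,18]. The Earle–Hamilton theorem [6] needs neither, but it concerns maps of a domain strictly into itself.

Our starting point is a consequence of the $\alpha$-criterion. Let $\Omega$ be the ball with center $x_0$ and radius $R=(1-1/\sqrt2)/\gamma$. The $\gamma$-condition gives

$$\|f(x)-(1-t)f(x_0)\|\ge m\qquad\text{for each }x\in\partial\Omega\text{ and }0\le t\le1, \tag{1.3}$$

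with $m=R-\beta-\gamma R^2/(1-\gamma R)=(3-2\sqrt2-\alpha)/\gamma$. For $m>0$, this is a uniform a priori bound of Leray–Schauder type. It makes sense on any bounded domain,  and it does not involve $f'(x_0)^{-1}$.

The purpose of this paper is to build the theory on (1.3) alone. We assume that $f'$ is bounded, and that $f'(x)$ has index zero whenever it has closed range and finite-dimensional kernel. The latter is automatic for square finite systems and for symmetric Jacobians. The spaces must satisfy a geometric condition, which holds for Hilbert spaces and for $L^p$, $1<p<4$. Under these assumptions we prove the following.

* Equation (1.1) has a solution. Every zero in $\Omega$ is isolated and has a Fredholm derivative, and a Hölder error bound holds uniformly in the dimension (Theorem 3.1). This yields point estimates that detect every isolated zero with a Fredholm derivative of index zero (Corollary 3.1).
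* In Hilbert spaces, with $f''$ bounded, Algorithm 1.1 converges to a zero once it is run along the homotopy with damping and with steps along approximate null vectors. The residual is at most $\varepsilon$ after $O(\varepsilon^{-2})$ steps, with explicit dimension-free constants (Theorem 3.2).
* If the linearization is replaced by a Taylor polynomial of a fixed order, the control (1.2) gives quadratic convergence of the residuals after a dimension-free number of steps, however singular the zeros are (Theorem 4.1).

The exponent in the error bound, and hence the order and the step count in Theorem 4.1, come from an ultraproduct argument and are not effective. Our counts concern outer steps and exclude the cost of the subproblems. Section 4 shows that the exponent can be exponentially large, and that existence fails over the reals, in $L^4$, and without the index assumption.

The main step is to show that a point with a non-Fredholm derivative could be moved to $\partial\Omega$, through other such points, at almost no cost in the residual. Several ingredients have precedents. Hartogs' theorem is used as in Słodkowski's work on spectra [25], and linear subspaces of zero sets as in [21]. Accumulating short orthogonal steps along approximate null directions is an idea found in Klartag [17] and in Montanari and Subag [20]. Our damping rule is of the type in [22], and higher-order models for singular equations go back to [23].

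## 2. Preliminaries

All spaces are complex unless stated otherwise, and $B(x,\rho)$ denotes an open ball. The space $\mathbb C^k$ carries the Euclidean norm.

**Definition 2.1.** Let $a\ge1$ and $1<\nu\le2\le q<2\nu$. The pair $(X,Y)$ is *admissible* with constants $(\nu,q,a)$ if for each $x\in X$ and $y\in Y$ there are $\lambda_x\in X^*$ and $\ell_y\in Y^*$ such that

$$\|x+v\|^q\ge\|x\|^q+\operatorname{Re}\lambda_x(v)+a^{-1}\|v\|^q\qquad\text{for each }v\in X, \tag{2.1}$$

$$\|y+w\|^\nu\le\|y\|^\nu+\operatorname{Re}\ell_y(w)+a\|w\|^\nu\qquad\text{for each }w\in Y. \tag{2.2}$$

These are the standard inequalities for $q$-uniformly convex and $\nu$-uniformly smooth spaces [28]. Hilbert spaces satisfy them with $\nu=q=2$ and $a=1$. The space $L^p$, $1<p<\infty$, satisfies them with $\nu=\min\{p,2\}$ and $q=\max\{p,2\}$, so $(L^p,L^p)$ is admissible for $1<p<4$. Testing on unit vectors gives

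$$\|\lambda_x\|\le(1+\|x\|)^q,\qquad \|\ell_y\|\le\|y\|^\nu+a. \tag{2.3}$$

An operator is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. Equivalently, it is bounded below on a closed subspace of finite codimension.

**Definition 2.2.** A bounded linear operator is *balanced* if it is either Fredholm of index zero or not upper semi-Fredholm.

Every square matrix is balanced. So is every operator $A$ on $\ell^2$ with a symmetric matrix, because then $\dim\ker A=\dim\ker A^*$.

The next lemma collects two known facts; see [19, Proposition 2.c.4] and [7], respectively.

**Lemma 2.1.** (i) *If $A$ is not upper semi-Fredholm, then for each $\rho>0$ there is an infinite-dimensional subspace $W$ with $\|A|_W\|\le\rho$.*

(ii) *If $S$ is a nonempty closed bounded subset of a uniformly convex Banach space, then some point of the space has a farthest point in $S$.*

**Lemma 2.2.** *Finitely many scalar homogeneous polynomials of positive degree on an infinite-dimensional space vanish together on some two-dimensional subspace.*

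**Proof.** Such polynomials have a nonzero common zero in any subspace whose dimension exceeds their number. Let $v_1$ be one. For each given polynomial $P$, expand $P(v_1+w)$ into homogeneous terms in $w$; the constant term vanishes. Let $v_2\ne0$ be a common zero of all these terms in a complement of $\mathbb Cv_1$. Then $P(v_1+tv_2)=0$ for all $t$, so $P$ vanishes on the span of $v_1$ and $v_2$. □

**Lemma 2.3.** *Let $E$ be a two-dimensional normed space, and let $A(v):X\to Y$ depend analytically on $v\in E$ for $\|v\|<2\rho$. If $A(v)$ is Fredholm of index zero whenever $\|v\|=\rho$, then $A(0)$ is Fredholm.*

**Proof.** The hypothesis implies that $X$ and $Y$ are isomorphic. We may thus assume that $Y=X$ and that this space is infinite-dimensional. Let $\hat A(v)$ be the image of $A(v)$ in the Calkin algebra. By Atkinson's theorem, $\hat A(v)^{-1}$ exists and is analytic on a shell around the sphere $\|v\|=\rho$. By Hartogs' extension theorem, which holds for Banach-valued functions, it extends analytically to the enclosed ball. The identity theorem shows that the extension is an inverse of $\hat A(v)$ there. Hence $\hat A(0)$ is invertible. □

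The following uniform Łojasiewicz inequality rests on standard properties of analytic covers [3].

**Lemma 2.4.** *Let $D$ be a closed ball centered at $0$ in $\mathbb C^k$. Let $\phi$ be a $\mathbb C^k$-valued map, analytic near $D$, whose only zero in $D$ is $0$, of multiplicity $d$. There are $\sigma,C>0$ with the following property. If $\psi$ is analytic near $D$ and $\|\psi-\phi\|<\sigma$ on $D$, then its zero set $Z$ in $D$ has between $1$ and $d$ points, and*

$$\operatorname{dist}(c,Z)^d\le C\|\psi(c)\|\qquad\text{for each }c\in D.$$

**Proof.** Let $\rho$ be the radius of $D$ and let $2\sigma=\min_{\partial D}\|\phi\|$. By Rouché's theorem, for $\|y\|<\sigma$ the equation $\psi=y$ has exactly $d$ solutions $c^1(y),\dots,c^d(y)$ in $D$, counted with multiplicity. The asserted inequality is trivial if $\|\psi(c)\|\ge\sigma$, so assume the contrary.

For a linear form $\ell$ of norm one, the function $P(y)=\prod_i\ell(c-c^i(y))$ is analytic on $B(0,\sigma)$. It is bounded by $(2\rho)^d$ and vanishes at $y=\psi(c)$. The Schwarz lemma gives $|P(0)|\le2(2\rho)^d\|\psi(c)\|/\sigma$.

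For $u\ne0$, the proportion of unit forms with $|\ell(u)|<\theta\|u\|$ does not depend on $u$, and is less than $1/d$ for some $\theta=\theta(k,d)>0$. We can therefore choose $\ell$ with $|P(0)|\ge\theta^d\operatorname{dist}(c,Z)^d$. □

We finally recall ultraproducts [14]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and say that a property holds *for most $j$* if it holds on a set in $\mathcal U$. The Banach space $(X_j)_{\mathcal U}$ consists of the bounded sequences $(x_j)$, $x_j\in X_j$, with the seminorm $\lim_{\mathcal U}\|x_j\|$, modulo null sequences. Bounded sequences of operators act on it termwise.

Suppose that the pairs $(X_j,Y_j)$ are admissible with the same constants. By (2.3), the pair $(X,Y)$ of their ultraproducts is admissible with those constants. In particular, $X$ is uniformly convex and hence reflexive. Since $(X_j^*)_{\mathcal U}$ is a closed subspace of $X^*$ that separates points, it equals $X^*$.

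**Lemma 2.5.** *In this situation, let $A_j:X_j\to Y_j$ be uniformly bounded balanced operators, with ultraproduct $A$. Suppose that $A$ is upper semi-Fredholm and $k=\dim\ker A$. Then there are $K\ge1$ and operators $U_j:\mathbb C^k\to Y_j$ and $V_j:X_j\to\mathbb C^k$ such that, for most $j$, the operator $A_j+U_jV_j$ is invertible and*

$$\|U_j\|,\ \|V_j\|,\ \|(A_j+U_jV_j)^{-1}\|\le K.$$

*Consequently, the ultraproduct of the $A_j$ is always balanced.*

**Proof.** Choose an isomorphism $E:\mathbb C^k\to\ker A$ and an operator $V:X\to\mathbb C^k$ with $VE=I$. Represent them by bounded sequences $(E_j)$ and $(V_j)$. Along $\mathcal U$ we have $V_jE_j\to I$ and $\|A_jE_j\|\to0$. After replacing $E_j$ by $E_j(V_jE_j)^{-1}$, we may assume that $V_jE_j=I$ for most $j$.

The operator $A$ is bounded below on $\ker V$. Hence, for most $j$, the $A_j$ are uniformly bounded below on $N_j=\ker V_j$. Being balanced, they are Fredholm of index zero. Thus $A_jN_j$ is closed and has codimension $k$. Lifting an Auerbach basis of $Y_j/A_jN_j$, we obtain $U_j$ with

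$$\|c\|_\infty\le\operatorname{dist}(U_jc,A_jN_j)\le\|U_jc\|\le2\|c\|_1 .$$

The maps $h+E_jc\mapsto A_jh+U_jc$, where $h\in N_j$, are therefore invertible with uniformly bounded inverses. They differ from $A_j+U_jV_j$ by $A_jE_jV_j$, whose norm tends to zero along $\mathcal U$. This proves the bounds. It follows that $A+UV$ is invertible, where $U=(U_j)_{\mathcal U}$, so $A$ has index zero. □

## 3. Convergence analysis

From now on $(X,Y)$ is admissible, $\Omega$ is open, and $x_0\in\Omega\subseteq B(x_0,R)$. We allow homotopies more general than the one in (1.3).

**Definition 3.1.** The operator $f$ satisfies the *continuation condition* at $x_0$ on $\Omega$, with positive constants $m$, $M$ and $\beta$, if there is a continuous map $H:[0,1]\times\overline\Omega\to Y$ such that:

(H1) $H(0,x_0)=0$, $H(1,\cdot)=f$, and $\|H(t,x)-H(t',x)\|\le\beta|t-t'|$ for all $t,t',x$;

(H2) each $H(t,\cdot)$ is analytic on $\Omega$, and its derivative at each point is balanced and has norm at most $M$;

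(H3) $\|H(t,x)\|\ge m$ for each $t\in[0,1]$ and $x\in\partial\Omega$.

Write $\kappa=\max\{1,MR/m\}$. It is convenient to normalize. Let $\mathcal F(\kappa)$ be the class of analytic operators $g:G\to Y$, where $G\subseteq B(0,1)\subset X$ is open, such that for each $x\in G$ the operator $g'(x)$ is balanced and

$$\|g(x)\|<1,\qquad\|g'(x)\|\le\kappa,\qquad B\Big(x,\frac{1-\|g(x)\|}{\kappa}\Big)\subseteq G. \tag{3.1}$$

In this class, $(X,Y)$ ranges over all admissible pairs with the given constants $(\nu,q,a)$.

For each $t$, the operator

$$g_t(z)=m^{-1}H(t,x_0+Rz), \tag{3.2}$$

restricted to the set where $x_0+Rz\in\Omega$ and $\|g_t(z)\|<1$, belongs to $\mathcal F(\kappa)$. Indeed, along a segment from $z$ of length less than $(1-\|g_t(z)\|)/\kappa$, the norm of $g_t$ stays below $1$. By (H3), the segment cannot reach the boundary.

**Lemma 3.1.** *If $g\in\mathcal F(\kappa)$, then $g'(x)$ is Fredholm of index zero for each $x\in G$.*

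**Proof.** Let $\Sigma$ be the set of points at which $g'$ is not upper semi-Fredholm. Outside $\Sigma$ the derivative is Fredholm of index zero. Suppose that $z_0\in\Sigma$. Fix $\theta$ with $\|g(z_0)\|<\theta<1$, put $\delta=(1-\theta)/\kappa$, and let $0<\rho\le\delta/2$.

Consider any $x\in\Sigma$ such that $F=g(x)$ satisfies $\|F\|\le\theta$. Let $P_i$ be the homogeneous Taylor terms of $g$ at $x$. By (3.1) and Cauchy's estimates, $\|P_i(v)\|\le(\|v\|/\delta)^i$. By Lemmas 2.1(i) and 2.2, there is a two-dimensional subspace $E$ such that, for each $v\in E$,

$$\|g'(x)v\|\le\rho\|v\|,\qquad\lambda_x(v)=0,\qquad \ell_F(P_i(v))=0\quad(i=1,2,3).$$

By Lemma 2.3, there is $v\in E$ with $\|v\|=\rho$ and $x+v\in\Sigma$. Put $w=g(x+v)-F$. Summing the Taylor series and using (2.3), we obtain

$$\|w\|\le3(\rho/\delta)^2,\qquad|\ell_F(w)|\le2(1+a)(\rho/\delta)^4 .$$

Since $\nu\le2$, inequalities (2.1) and (2.2) give

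$$\|x+v\|^q\ge\|x\|^q+\rho^q/a,\qquad\|g(x+v)\|^\nu\le\|g(x)\|^\nu+13a(\rho/\delta)^{2\nu}. \tag{3.3}$$

Let $N=\lceil a\rho^{-q}\rceil$. Because $q<2\nu$, we can take $\rho$ so small that

$$\|g(z_0)\|^\nu+13aN(\rho/\delta)^{2\nu}\le\theta^\nu.$$

The step $x\mapsto x+v$ can then be performed $N$ times in succession from $z_0$. By (3.3), it ends at a point of $G$ of norm at least $1$. This is a contradiction. □

We next record a Lyapunov–Schmidt reduction with explicit constants.

**Lemma 3.2.** *Let $g\in\mathcal F(\kappa)$ and $x\in G$. Let $U:\mathbb C^k\to Y$ and $V:X\to\mathbb C^k$ be such that $T=g'(x)+UV$ is invertible and $\|U\|,\|V\|,\|T^{-1}\|\le K$, where $K\ge1$. Put*

$$\rho_0=\frac1{8K\kappa^2},\qquad \rho_1=\frac{\rho_0}{4K^2},$$

*and suppose that $\|g(x)\|\le\rho_1$. Then, for $\|c\|<\rho_1$, the equation*

$$g(x+h)+UVh=Uc$$

*has a unique solution $h=h(c)$ with $\|h\|\le\rho_0$. The map $c\mapsto h(c)$ is analytic and $2K^2$-Lipschitz. The map $\phi(c)=c-Vh(c)$ satisfies*

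$$g(x+h(c))=U\phi(c). \tag{3.4}$$

*Moreover, if $\|u\|\le\rho_0$ and $\|Vu\|<\rho_1$, then*

$$\|u-h(Vu)\|\le2K\|g(x+u)\|,\qquad\|\phi(Vu)\|\le2K^2\|g(x+u)\|. \tag{3.5}$$

**Proof.** Put $\Psi(h)=g(x+h)+UVh$. The Schwarz lemma, applied to $g'$ on $B(x,1/(2\kappa))$, gives

$$\|\Psi'(h)-T\|\le4\kappa^2\|h\|\le\frac1{2K}\qquad\text{for }\|h\|\le\rho_0.$$

Thus $h\mapsto h-T^{-1}(\Psi(h)-Uc)$ is a contraction with constant $1/2$ on this closed ball. It maps the ball into itself, since $K(\rho_1+K\rho_1)\le\rho_0/2$. This gives $h(c)$, which is analytic by the implicit function theorem.

On the same ball, $\|h-h'\|\le2K\|\Psi(h)-\Psi(h')\|$, which gives the Lipschitz bound. Identity (3.4) is a restatement of the defining equation. Finally, (3.5) follows from $\Psi(u)-\Psi(h(Vu))=g(x+u)$ and $\phi(Vu)=V(u-h(Vu))$. □

Suppose that $g(x)=0$ in Lemma 3.2. Then $h(0)=0$. By (3.4) and (3.5), the maps $c\mapsto x+h(c)$ and $x+u\mapsto Vu$ are mutually inverse between the zeros of $\phi$ near $0$ and the zeros of $g$ near $x$.

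**Lemma 3.3.** *Every zero of an operator $g\in\mathcal F(\kappa)$ is isolated.*

**Proof.** By (3.1), the zero set of $g$ is closed in $X$. Hence the set $S$ of non-isolated zeros is closed and bounded. Suppose that $S\ne\emptyset$. By Lemma 2.1(ii), some $z\in X$ has a farthest point $\zeta$ in $S$.

By Lemma 3.1, a finite-rank perturbation of $g'(\zeta)$ is invertible, so Lemma 3.2 applies at $\zeta$. The origin is a non-isolated point of the analytic set $\phi^{-1}(0)\subset\mathbb C^k$. This set therefore contains a nonconstant analytic disc centered at the origin [3]. Consequently there is a nonconstant analytic map $\psi$, defined near the closed unit disc, with $\psi(0)=\zeta$ and $g\circ\psi=0$. All its values lie in $S$.

The mean of $\psi-\zeta$ over the unit circle is zero. Hence (2.1) gives

$$\frac1{2\pi}\int_0^{2\pi}\|\psi(e^{it})-z\|^q\,dt\ge\|\zeta-z\|^q+\frac1{2\pi a}\int_0^{2\pi}\|\psi(e^{it})-\zeta\|^q\,dt>\|\zeta-z\|^q .$$

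This contradicts the choice of $\zeta$. □

The definition of $\mathcal F(\kappa)$ involves no compactness, and the class is closed under ultraproducts. This turns the preceding qualitative statements into uniform ones.

**Lemma 3.4.** *There is an integer $\mu=\mu(\kappa,\nu,q,a)\ge1$ such that the following assertions hold for each $g\in\mathcal F(\kappa)$.*

(i) *If $x\in G$ and $\|g(x)\|\le1/\mu$, then $g$ has a zero within distance $\mu\|g(x)\|^{1/\mu}$ of $x$.*

(ii) *If two points are joined by a path in $G$ on which $\|g\|\le\varepsilon$, then their distance is at most $\mu\varepsilon^{1/\mu}$.*

(iii) *If $g(x)=0$, then $\dim\ker g'(x)\le\mu$.*

**Proof.** Suppose that, for each $j$, one of the assertions fails with $\mu=j$ for some $g_j:G_j\to Y_j$ in $\mathcal F(\kappa)$. Choose one such failure.

In case (i) or (iii), let $x_j$ be the offending point and put $\varepsilon_j=\|g_j(x_j)\|$. In case (ii), let $x_j$ be the initial point of the offending path and let $\varepsilon_j$ be the corresponding bound. Then $\varepsilon_j<(2/j)^j$, since $G_j$ has diameter at most $2$. In all cases, $\|g_j(x_j)\|\le\varepsilon_j\to0$.

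*The limit operator.* Let $X$ and $Y$ be the ultraproducts of the underlying spaces. Define

$$G=\{(z_j)_{\mathcal U}: z_j\in G_j,\ \lim\nolimits_{\mathcal U}\|g_j(z_j)\|<1\},\qquad g((z_j)_{\mathcal U})=(g_j(z_j))_{\mathcal U}.$$

For each such sequence $(z_j)$, condition (3.1) shows that most $g_j$ are $\kappa$-Lipschitz and bounded by $1$ on balls of a fixed radius around $z_j$. Hence $g$ is well defined and $G$ is open. Cauchy's estimates bound the first-order Taylor remainders uniformly in $j$. So $g$ is analytic, with derivative $(g_j'(z_j))_{\mathcal U}$. Condition (3.1) passes to the limit, and $g'$ is balanced by Lemma 2.5. Thus $g\in\mathcal F(\kappa)$.

The point $\zeta=(x_j)_{\mathcal U}$ is a zero of $g$. By Lemmas 3.1 and 3.3, it is isolated and $g'(\zeta)$ is Fredholm. Put $k=\dim\ker g'(\zeta)$. Lemma 2.5, with $A_j=g_j'(x_j)$, provides $U_j$, $V_j$ and $K$. In particular,

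$$\dim\ker g_j'(x_j)\le k\qquad\text{for most }j. \tag{3.6}$$

*Reduction to $\mathbb C^k$.* Apply Lemma 3.2 to $g_j$ at $x_j$, for most $j$, obtaining $h_j$ and $\phi_j$. Apply it also to $g$ at $\zeta$, with the ultraproducts of $U_j$ and $V_j$, obtaining $h$ and $\phi$. By uniqueness, $h(c)=(h_j(c))_{\mathcal U}$. Since the $\phi_j$ have a common Lipschitz constant, $\phi_j\to\phi$ along $\mathcal U$, uniformly on compact sets.

The origin is an isolated zero of $\phi$, say of multiplicity $d$. Lemma 2.4 therefore applies on a closed ball $D$ of some radius $\rho_2<\rho_1$. For most $j$, the zero set $Z_j$ of $\phi_j$ in $D$ has between $1$ and $d$ points, and

$$\operatorname{dist}(c,Z_j)\le C\|\phi_j(c)\|^{1/d}\qquad\text{for each }c\in D. \tag{3.7}$$

If $k=0$, this holds trivially with $d=1$. Here and below, $C$ denotes constants independent of $j$, and all statements are for most $j$.

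*A nearby zero.* By (3.5) with $u=0$, both $\|h_j(0)\|$ and $\|\phi_j(0)\|$ are at most $C\varepsilon_j$. By (3.7), there is $c_j\in Z_j$ with $\|c_j\|\le C\varepsilon_j^{1/d}$. By (3.4), the point $x_j+h_j(c_j)$ is a zero of $g_j$, and

$$\|h_j(c_j)\|\le C\varepsilon_j^{1/d}. \tag{3.8}$$

*Paths.* Let $x_j+u(t)$ be a path in $G_j$ with $u(0)=0$, on which $\|g_j\|\le\varepsilon_j$. Put $\rho_3=\min\{\rho_0,\rho_2/K\}$, and follow the path as long as $\|u(t)\|\le\rho_3$.

By (3.5) and (3.7), the path $V_ju(t)$ lies in a union of at most $d$ balls of radius $C\varepsilon_j^{1/d}$. It is connected and starts at $0$, so $\|V_ju(t)\|\le2dC\varepsilon_j^{1/d}$. Using (3.5) again, together with the Lipschitz bound for $h_j$, we get

$$\|u(t)\|\le C\varepsilon_j^{1/d}. \tag{3.9}$$

The right-hand side is smaller than $\rho_3$ for large $j$. Hence (3.9) holds on the whole path.

Take $j>\max\{C,d,k\}$ with $\varepsilon_j\le1$ for which (3.6), (3.8) and (3.9) hold. These three estimates exclude the failure chosen for $g_j$, which is a contradiction. □

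We now obtain the continuation principle. Below, $\mu$ always denotes the constant of Lemma 3.4.

**Theorem 3.1.** *Let $(X,Y)$ be admissible, and suppose that $f$ satisfies the continuation condition at $x_0$ on $\Omega$. Then (1.1) has a solution in $\Omega$. Every solution $x^*\in\Omega$ is isolated, and $f'(x^*)$ is Fredholm of index zero with kernel of dimension at most $\mu$. Moreover,*

$$\operatorname{dist}(x,f^{-1}(0)\cap\Omega)\le\mu R\Big(\frac{\|f(x)\|}{m}\Big)^{1/\mu}\qquad\text{whenever }x\in\Omega\text{ and }\|f(x)\|\le\frac m\mu. \tag{3.10}$$

**Proof.** Divide $[0,1]$ into intervals $[t,t']$ of length at most $m/(2\mu\beta)$. By (H1), a zero $z$ of $g_t$ satisfies $\|g_{t'}(z)\|\le1/(2\mu)$. By Lemma 3.4(i), $g_{t'}$ then has a zero. Since $g_0(0)=0$, it follows that $g_1$ has a zero. The remaining assertions are Lemmas 3.1, 3.3 and 3.4 for $g_1$. (We may assume that $\mu\ge2$, since Lemma 3.4 remains true when $\mu$ is increased.) □

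We turn to a method that does not require knowledge of $\mu$. Let $X$ and $Y$ be Hilbert spaces. In addition to the continuation condition, assume that

$$\|\partial_x^2H(t,x)\|\le L\quad\text{on }[0,1]\times\Omega,\qquad\text{where }L\ge m/R^2. \tag{3.11}$$

Fix any $\eta\ge0$. The following procedure halves a bound for the residual.

**Algorithm 3.1.** The input consists of $g=H(t,\cdot)$, a level $0<b\le m/2$, and a point $x\in\Omega$ with $\|g(x)\|\le b$. Put

$$\sigma=\frac b{50R},\qquad N=\Big\lceil\log_2\frac{48bL}{\sigma^2}\Big\rceil,\qquad\Phi(z)=\|g(z)\|^2-\sigma^2\|z-x_0\|^2 .$$

While $\|g(x)\|>b/2$, perform either of the following steps.

1. *Newton step.* Find $s$ such that
$$g'(x)s=-g(x)+r,\qquad\|r\|\le\min\{\tfrac14\|g(x)\|,\ \eta\|g(x)\|^2\},\qquad\|s\|\le3\|g(x)\|/\sigma .$$
Replace $x$ by $x+\tau s$, where $\tau=\min\{1,\ \|g(x)\|/(2L\|s\|^2)\}$.

2. *Kernel step.* Find a unit vector $v$ with $\|g'(x)v\|\le\sigma/2$. Replace $x$ by a point that minimizes $\Phi$ among the $N$ points $x+\omega\sigma v/(2L)$ with $\omega^N=1$.

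The minus sign in $\Phi$ is opposite to the one in Tikhonov regularization. It makes a step along an approximate null vector count as progress, even at a highly degenerate stationary point of $\|g\|^2$.

**Lemma 3.5.** *At each iteration of Algorithm 3.1, at least one of the two steps is possible. For any choice of steps, the algorithm stops after at most $10^8(LR^2/b)^2$ iterations. The polygonal path through the iterates lies in $\Omega$, and $\|g\|<2b$ on it.*

**Proof.** Write $F=g(x)$ and $A=g'(x)$. If no kernel step is possible, then $A$ is bounded below by $\sigma/2$. Being balanced, it is invertible, with $\|A^{-1}\|\le2/\sigma$. Then every $s$ that obeys the residual control also obeys $\|s\|\le3\|F\|/\sigma$, so a Newton step is possible.

We prove by induction that each step decreases $\Phi$ by at least

$$\Delta=\frac{\sigma^4}{16L^2}.$$

The induction hypothesis gives $\Phi(x)\le b^2$. Hence $b/2<\|F\|\le(b^2+\sigma^2R^2)^{1/2}\le9b/8$. Also, (3.11) gives $\sigma^2/L\le b/2500$.

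*Newton step.* For $0\le u\le\tau$, and up to the first contact with $\partial\Omega$, Taylor's formula gives

$$\|g(x+us)\|\le(1-\tfrac34u)\|F\|+\tfrac12Lu^2\|s\|^2\le(1-\tfrac12u)\|F\|<m .$$

By (H3), there is no such contact. Thus $\|g\|^2$ decreases by at least $\frac34\tau\|F\|^2$. The term $-\sigma^2\|x-x_0\|^2$ increases by at most

$$2\sigma^2R\tau\|s\|\le6\sigma R\tau\|F\|\le\tfrac14\tau\|F\|^2.$$

Since $\tau\ge\min\{1,\sigma^2/(18L\|F\|)\}$, the net decrease of $\Phi$ is at least

$$\tfrac12\tau\|F\|^2\ge\min\Big\{\frac{b^2}8,\frac{\sigma^2b}{72L}\Big\}\ge\Delta .$$

*Kernel step.* Put $\rho=\sigma/(2L)$. For complex $w$ with $|w|\le2\rho$, Taylor's formula gives $\|g(x+wv)\|\le\|F\|+\sigma^2/L<2b$. As before, this whole disc lies in $\Omega$. On it, the analytic function

$$E(w)=g(x+wv)-F-wAv=\sum_{i\ge2}e_iw^i$$

satisfies $\|E(w)\|\le L|w|^2/2$. Cauchy's estimates on $|w|=2\rho$ give $\|e_i\|\rho^i\le2^{1-i}L\rho^2$.

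Average over the points $w=\rho\omega$ with $\omega^N=1$, noting that $N\ge2$. The average of $w$ is zero. The average of $E(w)$ is $\sum_{l\ge1}e_{lN}\rho^{lN}$, whose norm is at most $2^{2-N}L\rho^2$. Moreover, $\|wAv+E(w)\|\le\frac34\sigma\rho$. Hence the average of $\|g(x+wv)\|^2$ is at most

$$\|F\|^2+9bL\rho^22^{-N}+\tfrac9{16}\sigma^2\rho^2\le\|F\|^2+\tfrac34\sigma^2\rho^2 .$$

The average of $\|x+wv-x_0\|^2$ equals $\|x-x_0\|^2+\rho^2$. So the best of the $N$ points decreases $\Phi$ by at least $\sigma^2\rho^2/4=\Delta$.

This completes the induction. Before every step we have $\Phi(x)>b^2/4-\sigma^2R^2>b^2/5$. The number of steps is therefore at most $1+4b^2/(5\Delta)\le b^2/\Delta=10^8(LR^2/b)^2$. □

The *safeguarded inexact Newton method* is defined as follows. Put $J=\lceil4\beta/m\rceil$ and start at $x_0$.

* For $i=1,\dots,J$, run Algorithm 3.1 with $g=H(i/J,\cdot)$ and $b=m/2$.
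* Then run it with $g=f$ and $b=m/4,\ m/8,\ \dots$.

Each run starts from the last point of the previous one. Let $\{x_n\}$ be the sequence of all iterates, continued as a constant sequence if only finitely many steps occur.

**Theorem 3.2.** *Let $X$ and $Y$ be complex Hilbert spaces. Suppose that $f$ satisfies the continuation condition at $x_0$ on $\Omega$ and that (3.11) holds. Then every sequence $\{x_n\}$ generated by the safeguarded inexact Newton method converges in norm to a solution $x^*\in\Omega$ of (1.1). If $0<\varepsilon\le m/4$ and*

$$n\ge4\cdot10^8L^2R^4\Big(\frac J{m^2}+\frac1{\varepsilon^2}\Big),$$

*then*

$$\|f(x_n)\|\le2\varepsilon\qquad\text{and}\qquad\|x_n-x^*\|\le\mu R\,(2\varepsilon/m)^{1/\mu}.$$

**Proof.** Each of the first $J$ runs ends with residual at most $m/4$. By (H1), passing to the next value of $t$ adds at most $m/4$. Hence every run receives a valid input.

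By Lemma 3.5, the first $J$ runs take at most $4\cdot10^8JL^2R^4/m^2$ steps. The later runs with $b>\varepsilon$ take at most $\frac43\cdot10^8L^2R^4/\varepsilon^2$ steps in total. From then on, the polygonal path through the iterates lies in the set where $\|f\|\le2\varepsilon$.

By Lemma 3.4(ii), applied to $g_1$, any two of these later iterates are within $\mu R(2\varepsilon/m)^{1/\mu}$ of each other. Since $\varepsilon$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. Its limit is a zero of $f$, which lies in $\Omega$ by (H3). The estimates follow. □

The boundary estimate can be checked from data at one point. Write $f_i(h)=f^{(i)}(x_0)h^i/i!$.

**Corollary 3.1.** *Let $(X,Y)$ be admissible and let $f$ be analytic on $B(x_0,1/\gamma)$. Suppose that, for some $k\ge1$ and $b>0$,*

$$\|f_i(h)\|\le b(\gamma\|h\|)^i\qquad\text{for each }i>k\text{ and }h\in X.$$

*Let $0<R<1/\gamma$, and suppose that $f'$ is balanced on $B(x_0,R)$. If*

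$$\|f(x_0)\|+\frac{b(\gamma R)^{k+1}}{1-\gamma R}<\inf_{\|h\|=R}\|f_1(h)+\dots+f_k(h)\|, \tag{3.12}$$

*then Theorem 3.1 applies on $B(x_0,R)$, and so does Theorem 3.2 in Hilbert spaces.*

*Conversely, let $x^*$ be an isolated zero of an analytic operator $f$, with $f'(x^*)$ Fredholm of index zero. Then there are $k,b,\gamma,R$ for which these hypotheses on $f$ hold at every $x_0$ near $x^*$.*

**Proof.** Take $H(t,x)=f(x)-(1-t)f(x_0)$. Then $H(t,x_0+h)=tf(x_0)+\sum_{i\ge1}f_i(h)$, so (3.12) gives (H3). The operator $f$ is bounded on a ball of radius larger than $R$. Cauchy's estimates therefore provide $M$ and $L$.

For the converse, recall that Fredholm maps are locally proper. Choose $R$ so small that, on $B(x^*,3R)$, the operator $f$ is bounded by some $b$, has no other zero, and has Fredholm derivatives of index zero. We may also assume that $f$ is proper on the closure of $B(x^*,R)$. Then $\inf_{\|h\|=R}\|f(x^*+h)\|>0$.

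Since $f$ is Lipschitz on $B(x^*,2R)$, there is $m_0>0$ with $\|f(x_0+h)\|\ge m_0$ for $\|h\|=R$ and all $x_0$ near $x^*$. Cauchy's estimates allow $\gamma=1/(2R)$. Then (3.12) holds as soon as $2\|f(x_0)\|+2^{1-k}b<m_0$. □

For $k=1$, $f'(x_0)=I$ and $b=1/\gamma$, some $R$ satisfies (3.12) exactly when $\alpha<3-2\sqrt2$. For $k\ge2$, the derivative $f'(x_0)$ may be singular. There is also a global statement.

**Corollary 3.2.** *Let $(X,Y)$ be admissible. Let $f:X\to Y$ be analytic and bounded on bounded sets, with $f'(x)$ balanced for each $x$. If $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, then $f$ is surjective and every $f'(x)$ is Fredholm of index zero. In Hilbert spaces, for every $x_0$, the safeguarded method with suitable $R,m,L,\beta$ converges to a zero.*

**Proof.** For any $x_0\in X$ and $y\in Y$, the operator $f-y$ satisfies (1.3) on a large ball, where its first two derivatives are bounded. Apply Theorems 3.1 and 3.2. The choice $y=f(x_0)$ gives the assertion on $f'(x_0)$. □

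## 4. Applications to approximate zeros

We use the notion of an approximate zero in the form given by Wang [27] and extended to inexact methods by Shen and Li [24]. Let $e$ be a measure of the error of an iterate.

**Definition 4.1.** An iterate $x_N$ is an *approximate zero in the sense of $e$* if the subsequent iterates are well defined and

$$e(x_{N+n})\le(1/2)^{2^{n-1}}e(x_{N+n-1})\qquad\text{for each }n\ge1. \tag{4.1}$$

By induction, (4.1) holds whenever $e(x_{n+1})\le Ce(x_n)^2$ for all $n\ge N$ and $Ce(x_N)\le1/2$.

Near a regular zero, the safeguards of Algorithm 3.1 become inactive.

**Corollary 4.1.** *In Theorem 3.2, suppose that $f'(x^*)$ is invertible. Then all but finitely many steps are those of Algorithm 1.1 with the control (1.2). For all large $N$, the iterate $x_N$ is an approximate zero in each of the senses $\|x_n-x^*\|$, $\|x_{n+1}-x_n\|$ and $\|f(x_n)\|$.*

**Proof.** We may assume that infinitely many steps occur. Then $\sigma\to0$, while $f'(x_n)$ is eventually invertible with uniformly bounded inverse. So kernel steps are eventually impossible. For the Newton steps, $\|s_n\|\le C\|f(x_n)\|\to0$, and hence eventually $\tau=1$. It follows that

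$$\|f(x_{n+1})\|\le(\eta+LC^2/2)\|f(x_n)\|^2.$$

The three error measures are comparable near $x^*$, so each of them satisfies a quadratic recursion. □

Singular or clustered zeros call for a model of higher order. Theorem 3.1 shows that a single order suffices for all operators with the same $\kappa$, $\nu$, $q$ and $a$. For $g=H(t,\cdot)$ and $x\in\Omega$, an *inexact step of order $2\mu$* replaces $x$ by $x+s$, where

$$\sum_{i=1}^{2\mu}\frac{g^{(i)}(x)s^i}{i!}=-g(x)+r,\qquad\|r\|\le\frac{\|g(x)\|^2}{2m},\qquad\|s\|\le\mu R\Big(\frac{\|g(x)\|}m\Big)^{1/\mu}. \tag{4.2}$$

The control in (4.2) is (1.2) with $\eta=1/(2m)$. Put

$$\alpha_0=\big(4(2\kappa\mu)^{2\mu+1}\big)^{-\mu},\qquad N=\Big\lceil\frac{2\beta}{\alpha_0m}\Big\rceil,\qquad t_n=\min\{1,n/N\}.$$

**Theorem 4.1.** *Let $(X,Y)$ be admissible, and suppose that $f$ satisfies the continuation condition at $x_0$ on $\Omega$. For each $n\ge0$, obtain $x_{n+1}$ from $x_n$ by a step (4.2) with $g=H(t_{n+1},\cdot)$. Such a step always exists. For every choice of steps, $\{x_n\}$ converges to a solution of (1.1), and $x_N$ is an approximate zero in the sense of $\|f(x_n)\|$. In particular,*

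$$\|f(x_{N+n})\|\le m\,2^{-2^n}\qquad\text{for each }n\ge0.$$

*The order $2\mu$ and the number $N$ depend only on $MR/m$, $\beta/m$ and the constants $(\nu,q,a)$.*

**Proof.** Normalize as in (3.2), so that $m=R=1$. Suppose that $\theta=\|g(x)\|\le\alpha_0$. Then $g$ is analytic and bounded by $1$ on $B(x,1/(2\kappa))$.

If $\|s\|\le\mu\theta^{1/\mu}$, then $2\kappa\|s\|\le1/2$. By Cauchy's estimates, $g(x+s)$ differs from its Taylor polynomial of degree $2\mu$ by at most

$$2(2\kappa\|s\|)^{2\mu+1}\le2(2\kappa\mu)^{2\mu+1}\theta^{2+1/\mu}\le\theta^2/2. \tag{4.3}$$

Since $\alpha_0\le1/\mu$, Lemma 3.4(i) provides a zero $x+s$ of $g$ with $\|s\|\le\mu\theta^{1/\mu}$. By (4.3), this $s$ satisfies (4.2), so a step exists. Conversely, (4.3) shows that every $s$ satisfying (4.2) gives

$$\|g(x+s)\|\le\theta^2. \tag{4.4}$$

Passing from $t_n$ to $t_{n+1}$ increases the residual by at most $\alpha_0/2$, and $\alpha_0^2+\alpha_0/2\le\alpha_0$. By induction, every step starts with residual at most $\alpha_0$.

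For $n\ge N$, inequality (4.4) reads $\|f(x_{n+1})\|\le\|f(x_n)\|^2$, and $\|f(x_N)\|\le1/2$. This proves (4.1) and the stated bound. By (4.2), the step lengths are summable, so $\{x_n\}$ converges to a zero. □

The first example shows that our hypotheses allow operators that are not proper and have singular zeros.

**Example 4.1.** Let $X=Y=\ell^2$, with elements $x=(\xi_1,\xi_2,\dots)$, and write $x'=(\xi_2,\xi_3,\dots)$. Put

$$F(x)=(\xi_1^2,\ \xi_2-2\xi_2^2,\ \xi_3-2\xi_3^2,\ \dots),\qquad\Omega=\{|\xi_1|<\tfrac14,\ \|x'\|<\tfrac35\}.$$

The points $0$ and $e_i/2$, $i\ge2$, are singular zeros of $F$ in $\Omega$. In particular, $F$ is not proper on $\overline\Omega$.

We have $|\xi-2\xi^2|\ge\frac12\operatorname{dist}(\xi,\{0,\frac12\})$. An element of $\ell^2$ with entries in $\{0,\frac12\}$ has norm $\sqrt l/2$ for an integer $l\ge0$, and $|\sqrt l/2-3/5|\ge1/10$. Hence $\|F(x)\|\ge1/20$ when $\|x'\|=3/5$. The same bound holds when $|\xi_1|=1/4$.

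Let $P$ be any continuous polynomial operator with symmetric Jacobian and $\|P\|\le1/40$ on $\overline\Omega$. It may couple all coordinates and need not be compact. With $H=F+tP$, the operator $f=F+P$ satisfies the continuation condition at $x_0=0$, with $m=\beta=1/40$, and (3.11) holds for some $L$. Theorems 3.1, 3.2 and 4.1 all apply.

The next example shows that three restrictions in Theorem 3.1 cannot be dropped.

**Example 4.2.** (i) *The index.* Let $S$ be the right shift on $\ell^2$, and let $H(t,x)=Sx-te_1/2$ on the unit ball. All hypotheses hold, except that $S$ is not balanced. The equation $H(1,x)=0$ has no solution.

(ii) *The inequality $q<2\nu$.* The space $X=Y=L^4[0,1]$ satisfies (2.1) and (2.2) with $q=4$ and $\nu=2$. Let $T:L^2\to L^4$ be a linear isometry onto the closed span of a sequence of independent complex Gaussian variables. Choose $y\notin T(L^2)$ with $\|y\|=1/2$, and put

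$$H(t,x)=T(x^2)-ty.$$

Since $\|T(x^2)\|=\|x\|^2$, we have $\|H\|\ge1/2$ on the unit sphere.

The derivative $h\mapsto2T(xh)$ factors through a Hilbert space. It is never upper semi-Fredholm, because $L^4$ is not isomorphic to a Hilbert space. It is therefore balanced, and (H1)–(H3) hold. Yet $H(1,\cdot)$ has no zero.

(iii) *The complex field.* On the real space $L^2[0,3]$, define

$$f(x)(u)=(u+2\|x\|^2-2)\,x(u)-u/2 .$$

This cubic operator has self-adjoint derivatives, which are balanced. Also $\langle f(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, so (1.3) holds on large balls.

A zero would have the form $x(u)=u/(2(u+\lambda))$ with $\lambda=2\|x\|^2-2\ge-2$. If $\lambda<0$, this function is not in $L^2$. If $\lambda\ge0$, then $\|x\|^2\le3/4$, which forces $\lambda<0$. So $f$ has no zero.

Finally, the exponent $\mu$ must grow quickly with $\kappa$.

**Example 4.3.** On the unit ball of $\mathbb C^k$, let $f$ have the components

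$$\sqrt k\,\xi_i^2-\tfrac12\xi_{i+1}\qquad(1\le i\le k),\qquad\text{where }\xi_{k+1}=0.$$

On the unit sphere $\sum|\xi_i|^4\ge1/k$, so $\|f\|\ge1/2$ there. On the ball, $\|f'\|\le2\sqrt k+1/2$. The constant homotopy $H=f$ therefore satisfies Definition 3.1 at $x_0=0$, with $\kappa=4\sqrt k+1\le5\sqrt k$.

The origin is the only zero. Along the curve on which the first $k-1$ components of $f$ vanish, $\|f(x)\|$ is a constant multiple of $|\xi_1|^{2^k}$. Letting $\xi_1\to0$ in (3.10) gives

$$\mu\ge2^k\ge2^{\kappa^2/25}.$$

We do not know whether $\log\mu=O(\kappa^2)$ can be achieved in Hilbert spaces.
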